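# Proximal indirect comparison through a network of trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal indirect comparison carries a treatment effect between two randomized trials despite unobserved effect modifiers, provided both trials record the same adjustment proxy. We ask whether other trials can supply the connection when they do not. Each trial records two proxies, so the design is a graph with proxies as vertices and trials as edges. We give a necessary and sufficient condition for identifiability, valid for discrete and continuous modifiers. A chain of trials generically fails, so proximal comparison is not transitive, and a triangle fails too. One even cycle generically suffices for a categorical modifier. A continuous modifier of dimension $d$ generically needs $d$ independent closed walks of even length, and $d+1$ suffice. An odd cycle reduces the ambiguity from first to second order in the differences between the trial populations. For categorical variables we find the minimax rate on every connected network, and an adaptive estimator that attains it.

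## 1. Introduction

Treatments that have never met in a randomized trial are often compared through their effects against a shared placebo. The comparison is biased if the trial populations differ in an unobserved effect modifier. Su et al. (2026) removed this bias by adapting proximal causal inference (Miao et al., 2018; Cui et al., 2024). Their source trial records a reweighting proxy and an adjustment proxy of the modifier, and their target trial records the same adjustment proxy.

Trials run by different sponsors need not record the same variables. The source may have lipid and glycaemic panels, while the target has blood pressure and registry data. A third trial with the glycaemic panel and blood pressure seems to close the gap, since effects can be moved from the source to the third trial, and from the third trial to the target. Can the two steps be composed? More generally, which patterns of measurement allow the comparison?

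We answer these questions for all connected networks in which each trial records a pair of proxies. The steps generally do not compose. What the network identifies depends on the parity of its cycles. Closed walks of even length reveal functions of the unobserved modifier, and enough of them identify the effect. A cycle of odd length reveals no such function, but it removes the leading term of the bias. Both phenomena appear in the minimax rate of estimation.

## 2. Networks of trials with unmeasured effect modifiers

Let $G$ be a finite connected multigraph without loops. A vertex $i$ stands for a proxy $V_i$, possibly a vector, of the unobserved modifier $U$. An edge $s=\{i,j\}$ stands for a trial $S=s$ that records $V_i$, $V_j$, the treatment $A$ and the outcome $Y$. Two parallel edges count as a cycle of length two. We write $E_s$ for expectation in trial $s$, and we work within one stratum of any measured covariates.

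Every trial compares an active treatment of its own with the placebo $A=0$. Treatment $A=1$ is given only in the source $S=1$, which records $Z=V_z$ and $W=V_w$. The target $S=0$ has endpoints $t_1$ and $t_2$. The parameter is
$$\theta=E_0\{Y(1)-Y(0)\}.$$
Subtracting the effect of the target's own treatment gives the indirect comparison.

**Assumption 1.**

(i) (Randomization) Potential outcomes are bounded and $Y=Y(A)$. In each trial, $A$ is drawn with known positive probabilities, independently of $U$, the proxies and the potential outcomes.

(ii) (Transportability) $\tau(U)=E_s\{Y(1)-Y(0)\mid U\}$ is the same for $s=0$ and $s=1$.

(iii) (Positivity) $U$ takes values in a standard Borel space. Its law in trial $s$ has a density $\pi_s$, bounded away from zero and infinity, with respect to a probability measure $\lambda$.

Thus $\theta=\int\tau\pi_0\,d\lambda$.

**Assumption 2 (Proxies).**

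(i) The law of $V_i$ given $U$ is the same in all trials that record $V_i$. Write $K_if(u)=E\{f(V_i)\mid U=u\}$.

(ii) In each trial, one proxy is designated the reweighting proxy and the other the adjustment proxy. Given $(A,U)$, the reweighting proxy is independent of the pair formed by the adjustment proxy and $Y$. The reweighting proxy of the source is $Z$.

(iii) (Completeness) For each $i$, the functions $K_if$ with $f$ bounded are dense in $L_2(\lambda)$.

Part (i) is vacuous for a proxy recorded only once. Part (ii) lets the adjustment proxy affect the outcome, as in Su et al. (2026). For categorical $U$, part (iii) says that the laws of $V_i$ in the latent classes are linearly independent.

## 3. Proxies linked by walks and cycles

### 3.1. Relayed bridge functions

In the source, let $\tilde Y=(2A-1)Y/\mathrm{pr}(A\mid S=1)$. An outcome bridge is a square-integrable solution of
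$$E_1\{\tilde Y-h(W)\mid Z\}=0. \tag{1}$$
If the target records $W$, then $\theta=E_0\{h(W)\}$. Otherwise we try to turn $h$ into a function of another proxy. Given trials $s=\{i,j\}$ and $s'=\{j,l\}$, a *relay* of $h(V_i)$ is a square-integrable $h'(V_l)$ such that
$$E_{s'}\{h'(V_l)f(V_j)\}=E_s\{h(V_i)f(V_j)\}\quad\text{for all bounded }f. \tag{2}$$

A walk $\gamma$ may repeat vertices and edges, and it is even or odd according to its length. If it uses the trials $s_1,s_2,\dots$ in order, its *weight* is
$$\omega_\gamma=\frac{\pi_{s_1}\pi_{s_3}\cdots}{\pi_{s_2}\pi_{s_4}\cdots}=\prod_s\pi_s^{\chi_\gamma(s)}.$$
Here $\chi_\gamma(s)$ counts the uses of $s$ at odd positions minus those at even positions.

**Assumption 3.** Equation (1) has a solution. That solution, and the constant $1$ at each vertex, can be relayed successively along every even walk that starts at the corresponding vertex.

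This is a condition on the observed law. It follows from completeness when $U$ is categorical. It also holds when $U\in(0,1)^d$, the functions $\pi_s$ and $\tau$ are smooth up to the boundary, and each proxy is $U$ plus independent standard Laplace errors. In that example, applying $\prod_j(1-\partial_j^2)$ to a smooth compactly supported extension of a function gives a bridge for it.

We call a quantity *identified at $P$* if it has the same value under all full data laws that satisfy Assumptions 1–3 and share the observed law of $P$. The space in which $U$ takes values may vary among these laws.

**Lemma 1.** *Suppose Assumptions 1–3 hold. For every odd walk $\gamma$ from $i$ to $j$ and every bounded $f$, the integral $\int\omega_\gamma K_jf\,d\lambda$ is identified. If $i=w$, so is $\int\tau\omega_\gamma K_jf\,d\lambda$.*

The proof is in Supplementary Material §S1.1. Relaying therefore averages the effect against an alternating product of the populations visited, where we wanted $\pi_0$.

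### 3.2. Identifiability

The vectors $\chi_\gamma$ of the closed even walks at $w$ span a space of dimension
$$c=\#\text{trials}-\#\text{proxies}+1(G\text{ is bipartite});$$
see Lemma S1. In particular, $c=0$ exactly when $G$ is a tree or has a single cycle, of odd length. Choose closed even walks $\gamma_1,\dots,\gamma_c$ at $w$ that give a basis, and define
$$\rho(U)=\{\omega_{\gamma_1}(U),\dots,\omega_{\gamma_c}(U)\}.$$
When $c=0$, take $\rho$ to be constant.

Let $J$ contain the endpoints of the target that can be reached from $w$ by an even walk. It has one element if $G$ is bipartite and two otherwise. For $t\in J$, let $\omega_t$ be the weight of such a walk, using the empty walk if $t=w$.

For the converse we exclude observations that nearly rule out a value of $U$.

**Assumption 4.** There is $M<\infty$ such that $Q(\cdot\mid u)\le MQ(\cdot\mid u')$ for all $u,u'$. Here $Q$ is the conditional law given $U$, in any arm of any trial, of either the reweighting proxy or the pair formed by the adjustment proxy and $Y$.

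The Laplace example satisfies this if $Y$ is binary with conditional risks bounded away from zero and one.

**Theorem 1 (Identifiability).** *Suppose $P$ satisfies Assumptions 1–3. Then $\theta$ is identified at $P$ if*
$$\operatorname{var}_\lambda(\tau\mid\rho)\prod_{t\in J}\operatorname{var}_\lambda(\omega_t\mid\rho)=0\quad\text{almost surely}. \tag{3}$$
*If $P$ also satisfies Assumption 4, then (3) is necessary.*

Supplementary Material §§S1.2–S1.3 prove the two directions. The network acts as though $\rho(U)$ had been measured. On each level set of $\rho$, either the effect must be constant, or the shifts between populations must cancel along an even walk to the target. The identification result of Su et al. (2026) corresponds to $w\in J$, where $\omega_w=1$.

For generic laws, the condition reduces to a count.

**Corollary 1.** *Suppose the target does not record $W$, and Assumptions 1–4 hold for the laws below.*

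1. *Let $U$ take $k\ge2$ values. For Lebesgue almost all $(\pi_s)_s$ and $\tau$, the parameter is identified if and only if $c\ge1$, that is, if and only if $G$ has an even cycle or at least two cycles.*
2. *Let $\lambda$ have a Lebesgue density on a bounded open subset of $\mathbb R^d$, and let $\tau$ and all $\pi_s$ be continuously differentiable. Replace $\pi_s(u)$ by the density proportional to $\pi_s(u)\exp(\beta_s^{\mathrm T}u)$, and $\tau(u)$ by $\tau(u)+\beta_\tau^{\mathrm T}u$. For almost all $\beta$, the parameter is identified if $c>d$ and is not identified if $c<d$.*

The proof is in Supplementary Material §S1.4. Four trials forming a square thus handle any finite number of latent classes, while three trials forming a triangle do not handle two.

When $c=d$, the answer depends on the law. If the $\pi_s$ are exponential tilts of one density, then $\log\rho$ is affine and generically injective, so (3) holds. It fails for $c=d=1$ if $\lambda$ is uniform on $(-1,1)$, $\rho$ is an even function, and $\tau$ and the $\omega_t$ are strictly monotone.

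### 3.3. The contribution of an odd cycle

Suppose $G$ is not bipartite. Choose odd walks from $w$ to $t_1$ and $t_2$, with weights $\nu_1$ and $\nu_2$, and put
$$\sigma_0=(\nu_1\nu_2/\pi_0)^{1/2},\qquad\sigma_1=(\pi_0\nu_1/\nu_2)^{1/2},\qquad\sigma_2=(\pi_0\nu_2/\nu_1)^{1/2}.$$

**Proposition 1.** *Under Assumptions 1–3, the quantity $\theta^*=\int\tau(\nu_1+\nu_2-\sigma_0^2)\,d\lambda$ and the $L_2(\lambda)$ norms $\|\sigma_1-\sigma_0\|$ and $\|\sigma_2-\sigma_0\|$ are identified. Moreover,*
$$\theta-\theta^*=\int\tau\,\frac{(\pi_0-\nu_1)(\pi_0-\nu_2)}{\pi_0}\,d\lambda,\qquad|\theta-\theta^*|\le\|\tau\|_\infty\|\sigma_1-\sigma_0\|\,\|\sigma_2-\sigma_0\|. \tag{4}$$

Supplementary Material §S1.5 gives the proof. For a binary outcome $\|\tau\|_\infty\le1$, so (4) yields an interval for $\theta$ that is determined by the observed law. If the densities $\pi_s$ differ by at most $\eta$, its width is $O(\eta^2)$. We do not claim that its endpoints are sharp. Theorem 2 shows that the order is optimal when $c=0$, and that no tree attains it unless the target records $W$.

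### 3.4. Connections to other proximal and latent variable approaches

Xu et al. (2026) use proxies to test whether two trials can be reconciled. Zhou (2027) transports effects from several trials using only aggregate data. In both, as in Su et al. (2026), the adjustment proxy is recorded in the source and the target.

The closest precedent for the role of even cycles is Hui and Walter (1980), who identified the error rates of two diagnostic tests applied in two populations. Their design is a cycle of length two. Jones et al. (2010) studied identifiability for larger diagnostic designs, and Carroll et al. (2010) used two samples with a continuous latent variable. Three conditionally independent measurements in one population can also identify a latent structure (Hu and Schennach, 2008; Allman et al., 2009); see Guo et al. (2026) on estimation when proxies identify the full law. Our networks need contain neither a repeated pair nor three such measurements. Theorem 1 also covers laws at which $\theta$ is identified although the latent structure is not.

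In Gaussian models with one factor, it is odd cycles that give identification (Stanghellini, 1997; Vicard, 2000). There all pairs of variables come from one population. Proposition 1 shows what remains of this benefit when each pair comes from a different population.

Nested bridge equations occur in Ying et al. (2023). The idea of iterating them to obtain moments of a latent function is taken from Mazaheri et al. (2024). Our converse extends the rotational indeterminacy of pairwise latent class tables, which goes back at least to Green (1951).

## 4. Estimation theory for the target parameter

### 4.1. A doubly robust representation

The quantity $\theta^*$ is a combination of three integrals $\int\tau\omega_\gamma\,d\lambda$, each of which has a doubly robust representation. Let $\gamma$ be an odd walk with vertices $w=i_0,i_1,\dots,i_m$ and trials $s_1,\dots,s_m$. Set $s_0=1$ and $i_{-1}=z$. For square-integrable functions $f_l$ of $V_{i_l}$, with $f_m=1$, define
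$$\Psi(f)=E_1(f_{-1}\tilde Y)-\sum_{l=0}^m(-1)^lE_{s_l}(f_{l-1}f_l).$$
Obtain $f^\circ_0,f^\circ_2,\dots$ by relaying the outcome bridge forwards. Obtain $f^\circ_m,f^\circ_{m-2},\dots,f^\circ_{-1}$ by relaying the constant $1$ backwards.

**Proposition 2.** *Under Assumptions 1–3,*
$$\Psi(f)-\int\tau\omega_\gamma\,d\lambda=-\sum_{l=0}^{m-1}(-1)^lE_{s_l}\{(f_{l-1}-f^\circ_{l-1})(f_l-f^\circ_l)\}.$$

The proof is in Supplementary Material §S1.5. The bias vanishes if all forward bridges or all backward bridges are correct. When $m=1$ and $s_1=0$, the sample version of $\Psi$ is the estimator of Su et al. (2026).

### 4.2. Minimax estimation

Identification by even cycles might be unstable, because $\rho$ is nearly constant when the populations are similar. We determine the cost for categorical variables.

Let $U$ and every proxy take $k\ge2$ values, let $\lambda$ be uniform, and let $Y$ be binary. Each arm of each trial has $n$ independent patients. Let $\mathcal P$ contain the laws satisfying Assumptions 1–2 in which every $\pi_s(u)$, and every singular value of every matrix $K_i$, is at least $\kappa>0$. Let $\mathcal P(\eta,\Delta)$ be the subset where
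$$\max_{s,s'}\|\pi_s-\pi_{s'}\|_\infty\le\eta,\qquad\min_{u\ne v}\|\rho(u)-\rho(v)\|_\infty\ge\Delta.$$
When $c=0$ we take $\Delta=0$.

Choose a law in $\mathcal P$ that minimizes the largest difference between its observed cell probabilities and the empirical ones, over all arms. Let $\hat\theta$ be its value of $\theta$. This estimator uses neither $\eta$ nor $\Delta$.

**Theorem 2.** *Suppose the target does not record $W$. Let $r=1$ if $G$ is bipartite and $r=2$ otherwise. There are $\kappa_0,a_0\in(0,1)$ such that, for $\kappa\le\kappa_0$, $n\ge1$, $0\le\eta\le1$ and $0\le\Delta\le a_0\eta$,*
$$\inf_{\tilde\theta}\sup_{P\in\mathcal P(\eta,\Delta)}E_P|\tilde\theta-\theta|\;\asymp\;\frac1{\sqrt n}+\frac{\eta^r}{1+\sqrt n\,\Delta}.$$
*The estimator $\hat\theta$ attains this rate. The implied constants depend only on $k$, $\kappa$, the network and the chosen walks.*

The proof is in Supplementary Material §S1.6. The rate is $n^{-1/2}+\eta$ for a tree and $n^{-1/2}+\eta^2$ for a network whose only cycle is odd. If $\Delta\asymp\eta$, it is $n^{-1/2}$ however similar the populations are: the latent classes become harder to learn at the same speed as the need to learn them disappears. With an odd cycle, $\Delta\gtrsim\eta^2$ or $\eta\lesssim n^{-1/4}$ is already enough.

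## 5. Numerical example

The following values are exact. All proxies and $U$ take values $\pm1$. The source records $(Z,W)$, trial $2$ records $(W,V)$, and the target records $(V,V^*)$. The mean of $U$ is zero in the source and in trial $2$. The outcome is binary, with risk $0.6+\tau(U)$ under treatment $1$ and $0.6$ in all other arms.

| | Law I | Law II |
|---|---|---|
| $E(W\mid U)$ | $0.8U$ | $0.4U$ |
| $E(Z\mid U)=E(V\mid U)$ | $0.4U$ | $0.8U$ |
| $E(V^*\mid U)$ | $0.91U$ | $0.45+0.32U$ |
| $E_0(U)$ | $0.6$ | $0.3$ |
| $\tau(U)$ | $-0.12+0.4U$ | $-0.12+0.2U$ |
| $\theta$ | $0.12$ | $-0.06$ |

Under Law I, the outcome is independent of the proxies given $(A,U)$. Under Law II, the same holds outside the source. In each source arm, the law of $(W,Y)$ at $U=u$ mixes those of Law I at $u$ and $-u$ with weights $3/4$ and $1/4$.

The two laws give identical observed data. In the source and trial $2$, the dependence of one block on $U$ is halved and that of the other is doubled. In the target, both give $E_0(V)=0.24$, $E_0(V^*)=0.546$ and $E_0(VV^*)=0.364$. Each link of the chain satisfies the proximal assumptions, yet the sign of $\theta$ is undetermined.

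Now add to Law I a trial $3$ with $E_3(U)=0.2$. If it records $(Z,V)$, it creates a triangle. The parameter remains unidentified, but the walks $W,V$ and $W,Z,V,V^*$ give $\theta^*=0.145$. If it records $(Z,V^*)$, it creates a square. Then $\rho=\pi_2\pi_3/(\pi_0\pi_1)$ takes the distinct values $0.75$ and $2$, so $\theta=0.12$ is identified.

## 6. Discussion

A connected pattern of proxy measurements is not enough for indirect comparison. An additional study can help even if it contains neither treatment of interest, since our positive results use no outcomes outside the source. If a study can record three blocks of variables, there is a simpler remedy. When it records $W$ and a target proxy $V$, along with a complete proxy $Z'$ independent of $(W,V)$ given $U$, any solution of $E\{h'(V)-h(W)\mid Z'\}=0$ in that study gives $\theta=E_0\{h'(V)\}$.

The converse in Theorem 1 concerns the stated model. More can be identified if the adjustment proxies are excluded from the outcomes, or if the same contrast is studied in trials with different adjustment proxies. We have proved the minimax rate only for categorical variables. The corresponding rate for continuous modifiers remains open, as does the efficient computation of $\hat\theta$.

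---

# Supplementary material

## S1. Proofs

Integrals are with respect to $\lambda$ throughout.

### S1.1. Proof of Lemma 1

By Assumption 2(ii), equation (1) says that $\int(\tau-K_wh)\pi_1K_zf=0$ for all bounded $f$. Completeness gives $K_wh=\tau$. Likewise, (2) says that $\int(\pi_{s'}K_lh'-\pi_sK_ih)K_jf=0$, so
$$K_lh'=(K_ih)\,\pi_s/\pi_{s'}.$$
Relay the constant $1$, or the outcome bridge, along all but the last edge of $\gamma$. Multiply the result by $f(V_j)$ and take its expectation in the last trial. This uses only the observed law, and the display shows that it gives the stated integral. ∎

We also need a fact about incidence matrices. Its first part is classical; see Doob (1973).

**Lemma S1.** *The vectors $\chi_\gamma$ of the closed even walks at $w$ span a space of dimension $c$. There are functions $\delta_i$ of $U$ and $g_s$ of $\rho$, bounded away from zero and infinity, such that*
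$$\pi_s=\delta_i\delta_jg_s\qquad(s=\{i,j\}). \tag{S1}$$
*For $t\in J$, the weight $\omega_t$ is $\delta_w/\delta_t$ times a positive function of $\rho$.*

*Proof.* Define the matrix $N$ by $(Nx)_s=x_i+x_j$ for $s=\{i,j\}$. For a walk from $i$ to $j$, telescoping gives
$$\chi_\gamma^{\mathrm T}Nx=x_i-(-1)^{|\gamma|}x_j. \tag{S2}$$
Thus the vectors of closed even walks are orthogonal to the range of $N$.

Conversely, let $\ell$ be orthogonal to the vectors of all closed even walks at $w$. Two walks from $w$ to $i$ of equal parity have the same value of $\chi_\gamma^{\mathrm T}\ell$, as one sees by following the first and reversing the second. Call this value $\alpha_i$ for even walks and $\beta_i$ for odd walks. For an edge $s=\{i,j\}$, we have $\beta_j=\alpha_i+\ell_s$ whenever $\alpha_i$ is defined.

If $G$ is bipartite, put $x_i=-\alpha_i$ on the side of $w$ and $x_i=\beta_i$ on the other side. Otherwise put $x_i=(\beta_i-\alpha_i)/2$. In both cases $\ell=Nx$. The span is therefore the orthogonal complement of the range of $N$. The kernel of $N$ has dimension one if $G$ is bipartite and zero otherwise, which gives the dimension $c$.

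Project $(\log\pi_s)_s$ onto the range of $N$ and its complement. The second projection is a linear function of $\log\rho$, and exponentiating gives (S1). The last claim follows from (S2). ∎

### S1.2. Proof of Theorem 1: sufficiency

Each coordinate of $\rho$ is the weight of a closed even walk at any given vertex. To see this, walk to $w$, traverse $\gamma_l$ in the appropriate direction, and return by the same route.

Prefixing copies of these walks to an odd walk $\gamma$ multiplies its weight by an arbitrary monomial in $\rho$. A compactly supported finite signed measure is determined by its moments. By Lemma 1, for every bounded Borel $\phi$, the integrals
$$\int\phi(\rho)\,\omega_\gamma K_jf,\qquad\int\phi(\rho)\,\tau\omega_\gamma K_jf \tag{S3}$$
are therefore identified, the second when $\gamma$ starts at $w$.

Under (3), there is a Borel partition of $\mathbb R^c$ into $C_*$ and $C_t$, $t\in J$, such that almost surely
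$$\tau=a_*(\rho)\ \text{ on }\{\rho\in C_*\},\qquad\omega_t=a_t(\rho)\ \text{ on }\{\rho\in C_t\}. \tag{S4}$$
Here $a_*$, $a_t$ and $1/a_t$ are bounded Borel functions. Write $\bar t$ for the other endpoint of the target. By completeness, (S4) is equivalent to
$$\int1_{C_*}(\rho)\{\tau-a_*(\rho)\}\pi_1K_zf=0,\qquad\int1_{C_t}(\rho)\{\omega_t-a_t(\rho)\}\pi_0K_{\bar t}f=0$$
for all bounded $f$ and $t\in J$. Every term has the form (S3). Hence (S4) holds, with the same sets and functions, under every law in the model with the same observed law. Under each such law,
$$\theta=\int1_{C_*}(\rho)a_*(\rho)\pi_0+\sum_{t\in J}\int\frac{1_{C_t}(\rho)}{a_t(\rho)}\,\tau\omega_t\pi_0.$$
These terms also have the form (S3), so $\theta$ is identified. ∎

### S1.3. Proof of Theorem 1: necessity

*Step 1: equivalent laws.* Call a family $(H_i)$ of linear operators *admissible* if each is bounded in the supremum norm, is bounded and invertible on $L_2(\lambda)$, and
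$$\int g\,(H_if)(H_j\tilde f)=\int gf\tilde f \tag{S5}$$
for every edge $\{i,j\}$, all bounded $f,\tilde f$, and every bounded function $g$ of $\rho$.

Let $H$ be an operator of this kind that commutes with multiplication by such $g$. If $H$ is orthogonal, we may take all $H_i=H$. If $G$ is bipartite, we may take $H_i=H$ on the side of $w$ and $H_i=(H^*)^{-1}$ on the other side, provided the latter is also bounded in the supremum norm.

Each kernel $Q$ in Assumption 4 involves exactly one proxy $V_i$. Define
$$\delta_i'=H_i\delta_i,\qquad\pi_s'=\delta_i'\delta_j'g_s,\qquad Q'(B\mid\cdot)=\frac{H_i\{\delta_iQ(B\mid\cdot)\}}{\delta_i'}. \tag{S6}$$
By Assumption 4, each function $\delta_iQ(B\mid\cdot)$ either vanishes or has a uniformly bounded ratio of supremum to infimum. If all $H_i$ are close enough to the identity in the supremum operator norm, they change these functions by factors between $1/2$ and $3/2$. Thus $Q'$ is nonnegative, has mass one and satisfies Assumption 4. It is countably additive because it is finitely additive and bounded by a multiple of $Q$.

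For the two kernels of any trial arm, (S5) gives
$$\int\pi_s'\,Q_i'(B\mid\cdot)Q_j'(\tilde B\mid\cdot)=\int\pi_s\,Q_i(B\mid\cdot)Q_j(\tilde B\mid\cdot).$$
So $\pi_s'$ is a density and the observed law is unchanged. The new kernel of $V_i$ is $K_i'f=H_i(\delta_iK_if)/\delta_i'$ in every arm and trial. It is complete, because bounded invertible maps preserve dense sets. The source effect becomes
$$\tau'=H_w(\delta_w\tau)/\delta_w'.$$

Given $U$ and the adjustment proxy, draw the potential outcomes of each trial's two arms independently according to (S6). Draw the reweighting proxy independently given $U$, and set $Y(1)=Y(0)+\tau'(U)$ in the target. This defines a law satisfying Assumptions 1–4, with the same observed law and a factorization of the form (S1).

*Step 2: a derivative.* Let $U_1,U_2$ have marginal law $\lambda$, a common value of $\rho$, and be independent given that value. Write $[f]=f(U_1)-f(U_2)$ and $\psi_t=\delta_t/\delta_w$. Put
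$$D=[\tau]\prod_{t\in J}[\psi_t].$$
For a bounded kernel $\Omega$, define $\Omega f(u)=E\{\Omega(u,U_2)f(U_2)\mid U_1=u\}$. This operator commutes with functions of $\rho$, and its adjoint has the transposed kernel. If $G$ is not bipartite, require $\Omega$ to be antisymmetric. Step 1 then applies to $H=\exp(\vartheta\Omega)$ for small $\vartheta$, and the new parameter is
$$\theta(\vartheta)=\int g_0\,\frac{H(\delta_w\tau)}{H\delta_w}\,(H_{t_1}\delta_{t_1})(H_{t_2}\delta_{t_2}).$$
We claim that
$$\dot\theta(0)=-E\{g_0\,b\,\Omega(U_1,U_2)\,D\}, \tag{S7}$$
where $b=\delta_{t_2}(U_1)\delta_w(U_2)$ if $J=\{t_1\}$, and $b=\delta_w(U_1)\delta_w(U_2)/2$ if $J=\{t_1,t_2\}$.

Each term of the derivative is the expectation of $g_0\Omega(U_1,U_2)\delta_w(U_1)\delta_w(U_2)$ times a coefficient. The fraction contributes the coefficient $-\psi_{t_1}(U_1)\psi_{t_2}(U_1)[\tau]$.

If $J=\{t_1\}$, the generators at $t_1$ and $t_2$ are $\Omega$ and $-\Omega^*$. The remaining two factors contribute $\psi_{t_2}(U_1)\psi_{t_1}(U_2)[\tau]$. The sum is $-\psi_{t_2}(U_1)[\tau][\psi_{t_1}]$, as claimed.

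If $J=\{t_1,t_2\}$, they contribute
$$\tau(U_1)\{\psi_{t_2}(U_1)\psi_{t_1}(U_2)+\psi_{t_1}(U_1)\psi_{t_2}(U_2)\}.$$
Only the antisymmetric part of the total coefficient matters. That part is $-[\tau][\psi_{t_1}][\psi_{t_2}]/2$, which proves (S7).

Take $\Omega=D$, which is antisymmetric when $|J|=2$. If $\mathrm{pr}(D\ne0)>0$, then $\dot\theta(0)<0$ and $\theta$ is not identified.

*Step 3: making $D$ nonzero.* Suppose (3) fails. Each factor of $D$ is then nonzero with positive probability, but their product might still vanish. It suffices to find a law with the same observed law for which it does not.

By Lemma S1, there is an event $C$ of positive probability, determined by $\rho$, on which $\tau$ and all $\psi_t$, $t\in J$, have positive conditional variance. Apply the Gram–Schmidt procedure to
$$\delta_w,\quad\delta_w\tau,\quad\delta_t\ (t\in J)$$
with the inner product $E_\lambda(f\tilde f\mid\rho)$. Shrink $C$, keeping positive probability, so that each residual norm is either zero throughout $C$ or bounded below. We obtain a bounded, conditionally orthonormal vector $e$ of $m\ge2$ functions. On $C$, each listed function can be written $f=e^{\mathrm T}x_f(\rho)$.

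For a rotation $R\in SO(m)$, put
$$Hf=f+1_C\,e^{\mathrm T}(R-I)E_\lambda(ef\mid\rho).$$
This operator is orthogonal and commutes with functions of $\rho$, so Step 1 applies for $R$ near $I$. On $C$, the new value of $D$ is nonzero exactly when the determinants
$$\det\big\{(e(U_1),e(U_2))^{\mathrm T}R\,(x_f,x_{\delta_w})\big\},\qquad f=\delta_w\tau\ \text{ or }\ f=\delta_t\ (t\in J), \tag{S8}$$
are all nonzero.

The vectors $x_f$ and $x_{\delta_w}$ are linearly independent because the conditional variances are positive. On the event $C\cap\{[\tau]\ne0\}$, which has positive probability, so are $e(U_1)$ and $e(U_2)$. Some rotation maps the first plane onto the second. Each determinant in (S8) is thus a nonzero analytic function on the connected manifold $SO(m)$, and it vanishes only on a Haar null set. By Fubini's theorem, there are rotations arbitrarily near $I$ for which $\mathrm{pr}(D\ne0)>0$. Apply Step 2 to the resulting law. ∎

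### S1.4. Proof of Corollary 1

Since $t\ne w$ for $t\in J$, equation (S2) shows that the vector $\chi$ of the walk defining $\omega_t$ is linearly independent of $\chi_{\gamma_1},\dots,\chi_{\gamma_c}$.

For part 1, if $\chi\ne0$ and $u\ne v$, the equation $\sum_s\chi(s)\log\{\pi_s(u)/\pi_s(v)\}=0$ defines a null set of densities. If $c\ge1$, then $\rho$ is injective outside a null set, and (3) holds. If $c=0$, then $\rho$ is constant while $\tau$ and all $\omega_t$ are nonconstant outside a null set, and (3) fails.

For part 2, up to an additive constant we have $\log\rho(u)=\ell(u)+Bu$. Here $\ell$ is fixed and continuously differentiable, and $\beta\mapsto B\in\mathbb R^{c\times d}$ is a linear surjection.

Let $c>d$. We use a dimension count familiar from embedding theory (Barański et al., 2020). Fix $u$ and suppose $\rho(v)=\rho(u)$ with $v_j\ne u_j$. Then column $j$ of $B$ is a continuously differentiable function of $v$ and the other columns. Since $d+c(d-1)<cd$, such matrices form a null set. By Fubini's theorem, for almost all $\beta$, almost every $u$ is alone in its level set of $\rho$. All conditional variances then vanish, and (3) holds.

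Let $c<d$. By the linear independence above, varying $\beta$ adds an arbitrary $(c+1)\times d$ matrix to the Jacobian of $(\log\rho,\log\omega_t)$. For almost all $\beta$, this Jacobian has rank $c+1$ at almost every $u$. The pair then has a Lebesgue density on $\mathbb R^{c+1}$, so $\operatorname{var}_\lambda(\omega_t\mid\rho)>0$ almost surely. The same argument applies to $(\log\rho,\tau)$. Hence (3) fails. ∎

### S1.5. Proofs of Propositions 1 and 2

For Proposition 1, the two chosen walks and the target edge form a closed odd walk. Started at $w$, $t_1$ and $t_2$, it has weights $\sigma_0^2$, $\sigma_1^2$ and $\sigma_2^2$. Also $\sigma_0\sigma_1=\nu_1$, $\sigma_0\sigma_2=\nu_2$ and $\sigma_1\sigma_2=\pi_0$. Lemma 1 therefore identifies $\theta^*$ and, on expanding the squares, both norms. Finally,
$$\pi_0-\nu_1-\nu_2+\sigma_0^2=\frac{(\pi_0-\nu_1)(\pi_0-\nu_2)}{\pi_0}=(\sigma_1-\sigma_0)(\sigma_2-\sigma_0),$$
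and the Cauchy–Schwarz inequality gives (4). ∎

For Proposition 2, expand the quadratic map $\Psi$ about $f^\circ$. The term linear in $f_{-1}-f^\circ_{-1}$ vanishes by (1). For $0\le l<m$, the term linear in $a=f_l-f_l^\circ$ is $\pm\{E_{s_l}(f^\circ_{l-1}a)-E_{s_{l+1}}(f^\circ_{l+1}a)\}$, which vanishes by (2). In $\Psi(f^\circ)$, consecutive terms cancel in pairs and leave $E_{s_m}(f^\circ_{m-1})=\int\tau\omega_\gamma$. The quadratic terms are those stated. ∎

### S1.6. Proof of Theorem 2

*Upper bound.* Take $P\in\mathcal P(\eta,\Delta)$ and $P'\in\mathcal P$, and let $\varepsilon\le1$ be the largest difference between their observed cell probabilities. Put $\xi=\min(1,\varepsilon/\Delta)$, with $\xi=1$ if $\Delta=0$. Note that $\varepsilon\le\xi$. We show that
$$|\theta-\theta'|=O(\varepsilon+\eta^r\xi). \tag{S9}$$

The proxy table of trial $s=\{i,j\}$ is $T_s=K_i^{\mathrm T}\operatorname{diag}(\pi_s/k)K_j$. Its inverse is uniformly bounded on $\mathcal P$. Along a walk, orient each table so that its rows correspond to the vertex at an even position. For a closed even walk at $w$,
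$$T_{s_1}T_{s_2}^{-1}T_{s_3}T_{s_4}^{-1}\cdots=K_w^{\mathrm T}\operatorname{diag}(\omega_\gamma)K_w^{-\mathrm T}.$$
The left side differs by $O(\varepsilon)$ between $P$ and $P'$. With $L=(K_w')^{-\mathrm T}K_w^{\mathrm T}$, it follows that
$$|L_{vu}|\,\|\rho(u)-\rho'(v)\|_\infty=O(\varepsilon)\quad\text{for all }u,v.$$

Suppose $\Delta>0$ and $\varepsilon/\Delta$ is below a sufficiently small constant. For each $v$, at most one $u$ has $\|\rho(u)-\rho'(v)\|_\infty<\Delta/2$. So all entries of $L$ are $O(\xi)$, with at most one exception in each row. Since $L^{-1}$ is bounded, every column must contain an exception. The columns of $L$ sum to one. Hence $L$ is within $O(\xi)$ of a permutation matrix.

After relabelling the classes of $P'$, we have $K_w'-K_w=O(\xi)$. The identity $K_i^{-\mathrm T}T_s=\operatorname{diag}(\pi_s/k)K_j$ recovers $\pi_s$ from the row sums, and then $K_j$. Propagating through $G$ and using $\tau=K_wh$ gives
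$$K_i'-K_i,\quad\pi_s'-\pi_s,\quad\tau'-\tau\;=\;O(\xi). \tag{S10}$$
In the remaining cases $\xi$ is bounded below, and (S10) is trivial.

If trials $s$ and $\tilde s$ share the proxy $V_i$, then $K_i^{\mathrm T}(\pi_s-\pi_{\tilde s})/k$ is a difference of observed marginals. By (S10), $\pi_s-\pi_{\tilde s}$ changes by $O(\varepsilon+\eta\xi)$ between the two laws. Summing along a path gives, for every $s$,
$$\pi_s-\pi_0=O(\eta),\qquad(\pi_s'-\pi_0')-(\pi_s-\pi_0)=O(\varepsilon+\eta\xi). \tag{S11}$$
For $r=1$, (S9) follows from (S10), (S11) and $\theta=E_1(\tilde Y)+\int\tau(\pi_0-\pi_1)$.

For $r=2$, use (4). The quantity $\theta^*$ is built from products of observed tables, their inverses and the solution of (1), so it changes by $O(\varepsilon)$. The weight $\nu_j$ is a smooth function of $(\pi_s)_s$ on the cube with sides $[\kappa,k]$, and it equals $\pi_0$ when all arguments agree. Thus
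$$\nu_j-\pi_0=\sum_sA_{js}(\pi)(\pi_s-\pi_0)$$
with smooth coefficients $A_{js}$. Both bounds in (S11) therefore hold for $\nu_j-\pi_0$. The integral in (4) changes by
$$O\{\eta^2\xi+\eta(\varepsilon+\eta\xi)+(\varepsilon+\eta\xi)^2\}=O(\varepsilon+\eta^2\xi).$$
This proves (S9).

Let $P'$ be the fitted law, which exists by compactness. Then $\varepsilon$ is at most twice the largest error of an empirical cell probability, so $E\varepsilon=O(n^{-1/2})$. By concavity, $E\xi=O\{(1+\sqrt n\Delta)^{-1}\}$. The upper bound follows.

*Lower bound.* We use Le Cam's two-point bound. If two laws in the model give samples with Kullback–Leibler divergence at most one, the minimax risk is at least a universal constant times the difference between their parameters.

Fix $x\in[-1/4,1/4]^k$ with distinct entries. Put $\bar\eta=a_1\eta$ and $\bar\Delta=a_2\Delta$, with constants chosen below. Let $\chi=\chi_{\gamma_1}$ if $c\ge1$, and $\chi=0$ otherwise. Set
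$$\delta_t=1+\bar\eta x\ \ (t\in J),\qquad\delta_i=1\ \ (i\notin J),\qquad\pi_s\propto\delta_i\delta_j\exp\{\bar\Delta\chi(s)x\}.$$
In particular $\delta_w=1$. Take $K_i=(I+11^{\mathrm T}/k)/2$. Let outcomes be independent of the proxies given $(A,U)$, with risk $1/2+x$ under treatment $1$ and $1/2$ otherwise.

Let $H=\exp(\vartheta\Omega)$, where $\Omega$ has kernel $(x_u-x_v)^{r+1}$ with respect to $\lambda$. Choose $(H_i)$ as in §S1.3 and transform the $\delta_i$ and the kernels by (S6). Put
$$\pi_s^\vartheta\propto(H_i\delta_i)(H_j\delta_j)\exp\{\bar\Delta\chi(s)x\}.$$
Give $Y(1)$ the risk $1/2+\tau^\vartheta$ in the target, where $\tau^\vartheta=Hx/H1$. Call this law $P_\vartheta$. All its parameters are smooth in $(\vartheta,\bar\eta,\bar\Delta)$ near zero, and its observed cell probabilities are bounded below.

The densities $\pi_s^\vartheta$ coincide when $\bar\eta=\bar\Delta=0$, so they differ by $O(\bar\eta+\bar\Delta)$. If $c\ge1$, the first coordinate of $\rho$ is $\exp(\bar\Delta\|\chi\|_2^2x)$ times a factor that is free of $u$ and bounded below. Choose $a_2$ large, and then $a_1$, $a_0$ and $\kappa_0$ small. Then $P_\vartheta\in\mathcal P(\eta,\Delta)$ for all $\vartheta$ in a fixed interval $[0,\vartheta_0]$.

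When $\bar\Delta=0$, the function $\rho$ is constant and the observed law does not depend on $\vartheta$. The transformations form a group in $\vartheta$, so (S7) applies at each $P_\vartheta$, with $\psi_t=1+\bar\eta\tau^\vartheta$. It gives
$$\partial_\vartheta\theta=-\bar\eta^{\,r}E\{g_0\,b\,[x]^{r+1}[\tau^\vartheta]^{r+1}\}.$$
Since $\tau^0=x$, the expectation is bounded below by a positive constant on $[0,\vartheta_0]$, after decreasing $\vartheta_0$ if needed. By smoothness in $\bar\Delta$, for general $\bar\Delta$ the observed probabilities of $P_\vartheta$ and $P_0$ differ by $O(\Delta\vartheta)$, and
$$|\theta(P_\vartheta)-\theta(P_0)|\ge a_3\eta^r\vartheta-a_4\Delta\vartheta$$
for positive constants $a_3$ and $a_4$.

The divergence between the samples is $O(n\Delta^2\vartheta^2)$. Take $\vartheta=a_5/(1+\sqrt n\Delta)$ with $a_5$ small. Then the minimax risk $\mathcal R$ satisfies
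$$\frac{\eta^r}{1+\sqrt n\Delta}=O(\mathcal R+n^{-1/2}).$$
Finally, add a small multiple of $n^{-1/2}$ to the risk under treatment $1$ in $P_0$. This changes $\theta$ by the same amount and keeps the divergence below one. Hence $n^{-1/2}=O(\mathcal R)$, which completes the proof. ∎
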